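# The Limits of Fast Mixing without Gradients

Claude

*Autonomous unpublished manuscript*

Labels: *Markov Chain Monte Carlo, Surrogates, Lower Bounds, Non-Reversible Chains*

**Abstract.** Kutri and Scheichl showed that a surrogate with an accurate gradient lets a gradient-free chain mix on a smooth, strongly log-concave target in $\mathcal O(\kappa\max\{\kappa,d\})$ steps from a warm start. We study how far this bound can be improved. We count target evaluations in the worst case at fixed accuracy, treat the surrogate as free, and take the dimension $d$ and condition number $\kappa$ above a universal constant. Under their fidelity condition, a recentred chain saves a factor $d$. We prove that this saving is optimal:

- among all algorithms, if $\kappa\le d$;
- up to a factor $\log d$, among all exactly invariant chains with at most $d^{1/3}/\log d$ evaluations per step, if $\kappa\le d^{4/3}$;
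- among all reversible chains with at most $d/200$ evaluations per step, if $\kappa\le d^2$.

The second class includes non-reversible chains with momentum, or with any auxiliary variable whose conditional law does not depend on the target. For $\kappa\ge d^2$, no chain in the third class improves on the Metropolised random walk by more than a constant factor. These statements follow from lower bounds for general gradient fidelity.

## 1 Motivation

Let $\Pi$ be a probability measure on $\mathbb R^d$ with density $\pi\propto e^{-f}$, where $f$ is $\lambda$-strongly convex with $L$-Lipschitz gradient, and write $\kappa=L/\lambda$. Suppose that values of $f$ are expensive, that its gradient is unavailable, and that a cheap approximation $g$ is at hand. We ask how many values of $f$ a Markov chain must use before it mixes.

Surrogate transitions [Liu01] and delayed acceptance [CF05, Lyk+23] build proposals from $g$ and use $f$ only to correct them. Kutri and Scheichl [KS26] obtained an explicit mixing bound for such a method, which they call DART. They assume that
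$$\|\nabla f-\nabla g\|^2\lesssim L\max\{1,\kappa/d\}\tag{1.1}$$
on a ball carrying most of the target, and prove mixing in $\mathcal O(\kappa\max\{\kappa,d\})$ steps from a warm start. They expect that the analysis can be sharpened, and give no lower bound.

One could also change the chain. It might use the surrogate differently, evaluate the target several times per step, or carry a momentum. The last option is attractive because lifting can shorten a mixing time to roughly its square root [DHN00, CLP99].

Composite sampling suggests what is achievable. If $f-g$ is convex and globally $\eta$-Lipschitz, Gopi, Lee and Liu [GLL22] sample with $\tilde{\mathcal O}(\eta^2/\lambda)$ values by implementing the proximal sampler [LST21] approximately. Vence-Nogueira [Ven26] gives a dimension-free exact sampler for Lipschitz tilts of a Gaussian, with lower bounds that are exponential in $\eta^2$ when log-concavity is dropped.

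Existing lower bounds do not show that $\eta^2/\lambda$ is optimal in the present setting. The bound in [GLL22] is for an oracle that evaluates a random summand of the potential. The high-dimensional bounds of [Che+23] allow gradient queries and do not exceed $d$. The superlinear bounds of Zhang, Zhang, Qi and Lin [ZZQL26] concern non-smooth optimisation, and those of Vempala [Vem26] concern convex bodies. Other results treat particular chains: random walks [ALPW24], multiproposal schemes [PZ25], Langevin proposals with finite differences [PZ26], and kinetic splittings [Bou26]. We need smooth targets, exact values, a warm start and an arbitrary transition rule at the same time.

### Our Contributions

Let $\eta$ bound the gradient error and put $\rho=\eta^2/\lambda$. The *cost* of a chain is the number of target evaluations it needs, in the worst case, to mix from a 2-warm start. We take $d$, $\kappa$ and $\rho$ above a universal constant.

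The main result is a lower bound that does not assume reversibility. Every exactly invariant chain with $q$ evaluations per step has cost at least of order
$$\frac1{\log d}\min\Big\{\rho,\ d\sqrt\kappa,\ \frac{d^2}{q\log d}\Big\}.$$
The chain may carry auxiliary variables, provided their stationary law given the position does not depend on $f$. The hard target is a Gaussian confined by many soft walls. Invariance prevents the chain from finding points where many walls are active together, so each evaluation reveals little about them.

The second result determines the optimal cost of reversible chains with $q\le d/200$ up to constants. It is $\min\{\rho,\kappa d\}$. The same example gives the bound $\min\{\rho,d\}$ for arbitrary algorithms.

To show sharpness, we verify that a reversible chain with $q=2$ has cost $\mathcal O(\rho)$ under the hypotheses on $f$ and $g$ in [KS26]. This rate is essentially that of [GLL22], and the new part of this paper is the lower bounds. Under (1.1), the results read as follows.

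| Range | Class of samplers | Optimal cost | Bound in [KS26] |
|---|---|---|---|
| $\kappa\le d$ | all | $\kappa$ | $\kappa d$ |
| $d\le\kappa\le d^{4/3}$ | exact, $q\le d^{1/3}/\log d$ | $\kappa^2/d$, up to $\log d$ | $\kappa^2$ |
| $d\le\kappa\le d^2$ | reversible, $q\le d/200$ | $\kappa^2/d$ | $\kappa^2$ |
| $d^2\le\kappa$ | reversible, $q\le d/200$ | $\kappa d$ | $\kappa^2$ |

Section 2 defines the three classes. Section 3 states the results and discusses their scope. Section 4 contains the proofs, and Appendix A lists the standard facts they use.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathbb B(x,R)$ for a closed ball. We set $x^\circ=x/\|x\|$ and $0^\circ=0$. Total variation is the supremum of the difference over events. The constants $c,C>0$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, are universal. A term $o(1)$ tends to zero with growing dimension, uniformly in all other parameters. The standard normal density is $\phi$.

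### 2.2 Targets, Surrogates and Samplers

We use the hypotheses of [KS26], with the gradient error as a free parameter.

**Condition 2.1.** The functions $f,g\colon\mathbb R^d\to\mathbb R$ are $\lambda$-strongly convex with $L$-Lipschitz gradients. With $x^\star$ the minimiser of $f$, the ball $\mathcal K=\mathbb B(x^\star,3\sqrt{d/\lambda})$ contains the minimiser of $g$, and
$$\sup_{x\in\mathcal K}\|\nabla f(x)-\nabla g(x)\|\le\eta .$$

We call such a pair *admissible*. Condition (1.1) corresponds to $\rho\asymp\kappa\max\{1,\kappa/d\}$.

**Definition 2.2 (Samplers).** A *sampler* knows $d,\lambda,L,\eta$ and the entire function $g$. Its state is a pair $(X_k,V_k)$, with $X_k\in\mathbb R^d$ and $V_k$ in a standard Borel space. Given $X_0$, it draws $V_0\sim\nu_{X_0}$ from a kernel that does not depend on $f$.

Each transition is a measurable randomised rule, which may depend on $k$. It reads the state, obtains the exact value of $f$ at $q\ge1$ adaptively chosen points, and returns the next state. It has no other access to $f$. The sampler is

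- *exact* if every transition preserves $\Pi(\mathrm dx)\,\nu_x(\mathrm dv)$, for every admissible pair;
- *reversible* if it has no auxiliary variable and repeats a single transition that is $\Pi$-reversible, for every admissible pair.

A general sampler can store its history in $V_k$, so it is an arbitrary algorithm with a fixed evaluation budget.

Reversible samplers include Metropolis–Hastings with any proposal built from $g$, DART with exact proposals and normalising constants, delayed acceptance, and multiple-try schemes. Exact samplers also include guided walks, systematic-scan Metropolis updates, and Metropolised Hamiltonian dynamics driven by $\nabla g$ with partial momentum refreshment. A stored value $f(X_k)$ can be recomputed with one extra evaluation.

### 2.3 Mixing Times

A probability measure $\mu$ is *$\beta$-warm* if $\mu\le\beta\Pi$. Requiring a continuous density, as in [KS26], changes nothing below, since such measures are dense among the $\beta$-warm ones in total variation.

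**Definition 2.3 (Cost).** A sampler *mixes at time $t$* if
$$\|\mathrm{Law}(X_t)-\Pi\|_{\mathrm{TV}}\le\tfrac1{10}$$
for every admissible pair and every 2-warm law of $X_0$. Its *cost* is $qt$ for the least such $t$.

## 3 Optimal Surrogate Transitions

### 3.1 Lower Bounds on the Mixing Time

In this subsection we assume $d,\kappa,\rho\ge C_0$, for a sufficiently large universal constant $C_0$.

**Theorem 3.1.** *If an exact sampler with $q$ evaluations per step mixes at time $t$, then*
$$qt\gtrsim\frac1{\log d}\min\Big\{\rho,\ d\sqrt\kappa,\ \frac{d^2}{q\log d}\Big\}.$$

**Theorem 3.2.** *If a reversible sampler with $q\le d/200$ evaluations per step mixes at time $t$, then*
$$qt\gtrsim\min\{\rho,\ \kappa d\}.$$

For $\rho\le d$, no assumption on the sampler is needed.

**Proposition 3.3.** *If any sampler with $q$ evaluations per step mixes at time $t$, then $qt\gtrsim\min\{\rho,d\}$.*

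In all the hard examples, $g(x)=\lambda\|x\|^2/2$, the difference $f-g$ is convex, both potentials are minimised at the origin, and the gradient error is at most $\eta$ on all of $\mathbb R^d$. The bounds therefore hold already for a Gaussian prior with a log-concave likelihood and a known posterior mode.

### 3.2 A Chain that Attains the Bounds

DART centres a tempered, localised surrogate at the current state. We centre it at a random point and do not temper. For $\gamma>0$, let $\Pi^g_u$ have density proportional to $\exp(-g(z)-\frac\gamma2\|z-u\|^2)$. From $x$, the *recentred chain* stays in place with probability $1/2$. Otherwise it draws
$$u\sim\mathcal N(x,\gamma^{-1}\mathbb I),\qquad z\sim\Pi^g_u,$$
and accepts $z$ with probability $\min\{1,e^{h(x)-h(z)}\}$, where $h=f-g$.

This is the auxiliary-variable construction of [TP18, LST21] with one Metropolis step for the conditional draw. It is a reversible sampler with $q=2$.

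**Proposition 3.4.** *Let $(f,g)$ be admissible, $d\ge14$, $\beta\ge1$, $\delta\in(0,1)$ and $\ell:=\log(2\beta/\delta)\le d$. Set $\gamma=10^4(\lambda+\eta^2\ell)$. From any $\beta$-warm start, the recentred chain is within $\delta$ of $\Pi$ in total variation for all $t\ge C(1+\rho\ell)\ell$.*

The tuned Metropolised random walk ignores $g$ and has cost $\mathcal O(\kappa d)$ [DCWY19, ALPW24]. Together with Proposition 3.4, this shows that Theorem 3.2 is sharp throughout its range.

**Corollary 3.5.** *Let $d,\kappa\ge C_0$ and $\eta^2=L\max\{1,\kappa/d\}$. In each row of the table in Section 1, the least cost over the stated class has the stated order.*

**Proof.** Here $\rho=\kappa\max\{1,\kappa/d\}$. If $\kappa\le d$, then $\rho\le d$ and Proposition 3.3 applies. If $d\le\kappa\le d^{4/3}$ and $q\le d^{1/3}/\log d$, then $\rho\le d\sqrt\kappa\le d^{5/3}\le d^2/(q\log d)$, so the minimum in Theorem 3.1 equals $\rho$. For $\kappa\ge d$, the minimum in Theorem 3.2 equals $\rho$ exactly when $\kappa\le d^2$. The two chains above give the upper bounds. ∎

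### 3.3 Practical Aspects

The recentred chain needs no ratio of normalising constants. For the Gaussian surrogate in our examples, it is a lazy preconditioned Crank–Nicolson chain [Cot+13]. That method therefore attains the first three rows of the table on these targets.

Within its range, Theorem 3.2 says that $q$ adaptive evaluations per step reduce the optimal worst-case number of steps by at most a factor of order $q$. Theorem 3.1 says that, for $\rho\le d\sqrt\kappa$ and $q\le d^2/(\rho\log d)$, momentum improves the worst-case cost by at most a factor of order $\log d$.

Several cases remain open here. For $\rho>d$, we prove only the bound $d$ for algorithms that accumulate information about $f$, such as adaptive error models. For $\rho>d\sqrt\kappa$, we do not determine the optimal non-reversible cost. We do not determine the mixing time of DART itself, and we do not count the work spent on $g$. No constants have been optimised.

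## 4 Proofs

The lower bounds share one scheme. We draw a target at random, start the sampler in equilibrium, and show that its position stays close to the line through its starting point. Section 4.1 shows that this rules out mixing. Section 4.2 proves Proposition 3.3 and Theorem 3.2. Sections 4.3 to 4.5 prove Theorem 3.1, and Section 4.6 proves the upper bound.

After rescaling, we take $\lambda=1$, $L=\kappa$ and $\eta^2=\rho$.

### 4.1 A Random Family of Targets

Let $n$ be a sufficiently large dimension and $m=\lfloor n/2\rfloor$. Fix $\Lambda>0$, a compact convex set $\mathcal W\subset\mathbb R^m$ containing $0$, and a vector $y_0$ with $\langle w,y_0\rangle\ge0$ for all $w\in\mathcal W$. For $A\in\mathbb R^{m\times n}$, define
$$H(y)=\max_{w\in\mathcal W}\Big\{\langle w,y-y_0\rangle-\frac{\|w\|^2}{2\Lambda}\Big\},\qquad g(x)=\frac{\|x\|^2}2,\qquad f_A(x)=g(x)+H(Ax).\tag{4.1}$$

This is the smoothing of [Nes05]. The function $H$ is convex and satisfies $H\ge H(0)=0$. Its gradient is the projection of $\Lambda(y-y_0)$ onto $\mathcal W$. Hence $(f_A,g)$ is admissible for every $A$ in $\mathcal G=\{\|A\|\le3\}$, provided that
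$$1+9\Lambda\le\kappa,\qquad 9\max_{w\in\mathcal W}\|w\|^2\le\rho.\tag{4.2}$$
Write $\Pi_A$ for the target with potential $f_A$.

We draw the target and the starting point jointly, in the manner of planted models for random constraint satisfaction. Take $A$ with independent $\mathcal N(0,1/n)$ entries and an independent $X\sim\mathcal N(0,\mathbb I_n)$. Reweight their joint law by $e^{-H(AX)}$ and normalise. From now on, probabilities refer to this law, under which $X\sim\Pi_A$ given $A$. We write $\mathbb E_{\mathcal G}[\,\cdot\,]=\mathbb E[\,\cdot\,1_{\mathcal G}]$.

A *procedure* reads $X$ and an independent random seed, evaluates $f_A$ at adaptively chosen points, and returns a point $Y$. A single transition and a whole run are both procedures, since $V\sim\nu_X$ can be generated from $X$ and the seed. We extend each rule arbitrarily to all sequences of answers, so that it also runs when $A\notin\mathcal G$.

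**Lemma 4.1.** *The following hold.*

*(a) Fix any $A$, and let $X_F$ be the projection of $X\sim\Pi_A$ onto $F=\ker A$. Then $X_F$ is standard Gaussian in $F$ and independent of $AX$. With probability $1-Ce^{-cn}$,*
$$0.6\sqrt n\le\|X_F\|\le\|X\|\le1.2\sqrt n .$$

*(b) Given $(X,AX)$, the restriction of $A$ to $X^\perp$ has independent $\mathcal N(0,1/n)$ entries. Moreover, $\Pr(\mathcal G)\ge1-Ce^{-cn}$.*

*(c) Consider a procedure with $q\le n-2$ evaluations. There are orthonormal vectors $e_0=X^\circ,e_1,\dots,e_{q+1}$ such that the queries lie in the span of $e_0,\dots,e_q$ and $Y$ lies in the span of all of them. The matrix $B=(Ae_1,\dots,Ae_{q+1})$ has independent $\mathcal N(0,1/n)$ entries and is independent of $(X,AX)$.*

**Proof.** (a) The potential splits over $F\oplus F^\perp$, and $\dim F\ge n/2$. The lower bound follows from (A4) with one column. The upper bound follows from (A1), since the mode is $0$.

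(b) Before reweighting, $AX$ and $A|_{X^\perp}$ are independent given $X$, and the weight depends only on $AX$. This proves the first claim. By (A4), $\|A|_{X^\perp}\|\le2$ with probability $1-Ce^{-cn}$. Given $X$, the vector $AX^\circ\in\mathbb R^m$ is $n$-strongly log-concave with mode $0$. By (A1), its norm is at most $1$ with probability $1-Ce^{-cn}$.

(c) Apply Gram–Schmidt to $X$, the successive queries and $Y$. Whenever a point adds no new direction, add one by a fixed measurable rule. The value at the $j$-th query is determined by the query and $Ae_0,\dots,Ae_j$. Thus $e_j$ is a function of $X$, the seed and $Ae_0,\dots,Ae_{j-1}$. By induction from (b), given these variables, $A$ has independent Gaussian entries on the orthogonal complement of $e_0,\dots,e_{j-1}$. So $Ae_j$ has conditional law $\mathcal N(0,\mathbb I_m/n)$. ∎

Part (c) is the usual rotation argument for adaptive queries to a Gaussian matrix; compare [Che+23].

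Let $\Delta(x,y)=\operatorname{dist}(x^\circ,\mathbb Ry)$. For non-zero vectors, this is the sine of the angle between them.

**Lemma 4.2.** *Fix $A$. Suppose that the output of a procedure is within $1/10$ of $\Pi_A$ for every 2-warm input law. Then, for $X\sim\Pi_A$,*
$$\Pr\big(\Delta(X,Y)\le\tfrac18\big)\le\tfrac12,\qquad\text{and hence}\qquad\mathbb E\,\Delta(X,Y)^2\ge\tfrac1{128}.$$

**Proof.** For unit vectors $u,u'\in F$, put $\psi(x)=\operatorname{sgn}\langle u,x\rangle\operatorname{sgn}\langle u',x\rangle$. Its mean under $\Pi_A$ is $\bar\psi=\frac2\pi\arcsin\langle u,u'\rangle$. The functions
$$w_\pm=1\pm\frac{\psi-\bar\psi}{1+|\bar\psi|}$$
are densities of 2-warm measures relative to $\Pi_A$. Hence $|\mathbb E[w(X)(\psi(Y)-\bar\psi)]|\le1/5$ for $w\in\{1,w_+,w_-\}$. Since $\psi=\bar\psi+(1+|\bar\psi|)(w_+-w_-)/2$, we obtain
$$\mathbb E[\psi(X)\psi(Y)]\le\bar\psi^2+\tfrac15(1+2|\bar\psi|).$$

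Average over independent uniform $u,u'$. The mean of $\bar\psi^2$ is at most $1/\dim F$, so the right side averages to at most $1/4$ for $n\ge200$. The left side averages to $\mathbb E(1-2\vartheta/\pi)^2$. Here $\vartheta\in[0,\pi/2]$ is the angle between the lines through $X_F$ and $Y_F$, with $\vartheta=\pi/2$ if $Y_F=0$.

Now
$$2\vartheta/\pi\le\sin\vartheta\le\Delta(X,Y)\,\|X\|/\|X_F\|.$$
On the event that $\Delta\le1/8$ and $\|X\|\le2\|X_F\|$, we have $(1-2\vartheta/\pi)^2\ge9/16$. That event therefore has probability at most $4/9$. Lemma 4.1(a) completes the proof. ∎

### 4.2 Stiff Directions

In this subsection, take
$$y_0=0,\qquad\mathcal W=\mathbb B(0,\sqrt{n\Lambda}),\qquad\Lambda\ge\Lambda_0:=25\cdot2^{10}.$$
Condition (4.2) becomes $1+9\Lambda\le\kappa$ and $9n\Lambda\le\rho$. Put $R(x)=\|Ax^\circ\|^2$.

**Lemma 4.3.** *For every $A$ and $X\sim\Pi_A$,*
$$\mathbb E\,R(X)^2\le C\Lambda^{-2},\qquad\Pr\big(R(X)>2^{-10}\big)\le Ce^{-cn}.$$

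**Proof.** Convexity and $H(0)=0$ give $f_A(x)-H(Ax)/2\ge f_A(x/2)$. Therefore $\mathbb Ee^{H(AX)/2}\le2^n$. It follows that $\Pr(H(AX)>2n)\le(2/e)^n$ and $\mathbb EH(AX)^4\le Cn^4$.

Choosing $w=\sqrt{n\Lambda}\,y^\circ$ in (4.1) shows that $\|y\|\le(H(y)+n/2)/\sqrt{n\Lambda}$. With Lemma 4.1(a), this gives $R(X)\le25/\Lambda$ outside an event of probability $Ce^{-cn}$. By independence, it also gives
$$\mathbb ER(X)^2\le\mathbb E\|AX\|^4\,\mathbb E\|X_F\|^{-4}\le C\Lambda^{-2}.\qquad∎$$

Consider a procedure with $q$ evaluations, where $q+1\le n/100$. Let $\sigma$ be the least singular value of the matrix $B$ in Lemma 4.1(c). By (A4), and because $\sigma^{-2}\le\operatorname{tr}(B^\top B)^{-1}$,
$$\Pr(\sigma<\tfrac12)\le e^{-cn},\qquad(\mathbb E\sigma^{-8})^{1/4}\le Cn.\tag{4.3}$$

Write $z=AX^\circ$ and $\Delta=\Delta(X,Y)$. If $Y\ne0$, then $AY^\circ=\pm\sqrt{1-\Delta^2}\,z+B\xi$ for some $\xi$ with $\|\xi\|=\Delta$. The triangle inequality gives
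$$\sigma\Delta\le\sqrt{R(X)}+\sqrt{R(Y)},\tag{4.4}$$
and expanding the square gives
$$\sigma^2\Delta^2\le R(Y)-R(X)+\Delta^2R(X)+2\Delta\|B^\top z\|.\tag{4.5}$$

**Proof of Proposition 3.3.** Take $\Lambda=\Lambda_0$ and $n=\min\{d,\lfloor\rho/(9\Lambda_0)\rfloor\}$. Extend the target and the starting point to $\mathbb R^d$ by independent standard Gaussian coordinates. This preserves admissibility and warmness. Running the sampler for $t$ steps and discarding the extra coordinates defines a procedure on $\mathbb R^n$ with $qt$ evaluations. It satisfies the hypothesis of Lemma 4.2 for every $A\in\mathcal G$.

Suppose that $qt+1\le n/100$. For $A\in\mathcal G$, mixing and Lemma 4.3 show that $Y\neq0$ and $R(X),R(Y)\le2^{-10}$ with probability at least $9/10-o(1)$. If also $\sigma\ge1/2$, then (4.4) gives $\Delta\le1/8$. Thus
$$\Pr\big(\mathcal G\cap\{\Delta\le\tfrac18\}\big)\ge\tfrac9{10}-o(1),$$
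contradicting Lemma 4.2. Hence $qt\gtrsim n\gtrsim\min\{\rho,d\}$. ∎

**Proof of Theorem 3.2.** If $\rho<9\Lambda_0d$, apply Proposition 3.3. Otherwise take $n=d$ and $\Lambda=\min\{\rho/(9d),(\kappa-1)/9\}$. Let $Y$ be the result of one transition, and put $D=\mathbb E_{\mathcal G}\Delta^2$.

On $\mathcal G$, both $X$ and $Y$ have conditional law $\Pi_A$. Hence $\mathbb E_{\mathcal G}[R(Y)-R(X)]=0$. We bound the other terms of (4.5) in turn. Lemma 4.3 gives
$$\mathbb E_{\mathcal G}[\Delta^2R(X)]\le2^{-10}D+Ce^{-cd}/\Lambda .$$
Since $B$ is independent of $z$,
$$\mathbb E\|B^\top z\|^2=\frac{q+1}d\,\mathbb ER(X)\le\frac{Cq}{d\Lambda}.$$
By (4.4), Hölder's inequality, Lemma 4.3 and (4.3),
$$\mathbb E_{\mathcal G}\big[\Delta^21_{\{\sigma<1/2\}}\big]\le2\,\mathbb E_{\mathcal G}\big[(R(X)+R(Y))\,\sigma^{-2}1_{\{\sigma<1/2\}}\big]\le Cde^{-cd}/\Lambda.$$
So $\mathbb E_{\mathcal G}[\sigma^2\Delta^2]\ge D/4-C/(d\Lambda)$. Taking $\mathbb E_{\mathcal G}$ in (4.5) now yields
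$$\frac D8\le C\sqrt{\frac{Dq}{d\Lambda}}+\frac C{d\Lambda},\qquad\text{and therefore}\qquad D\lesssim\frac q{d\Lambda}.$$

For a stationary reversible chain and any $\psi\in L^2(\Pi_A)$, the spectral theorem and the inequality $1-a^t\le t(1-a)$ on $[-1,1]$ give
$$\mathbb E(\psi(X_t)-\psi(X_0))^2\le t\,\mathbb E(\psi(X_1)-\psi(X_0))^2.$$
This is the Markov type inequality of [Bal92]. Apply it to the entries of $x^\circ(x^\circ)^\top$. The squared Frobenius distance between two such matrices is $2\Delta^2$. With Lemma 4.2, we obtain
$$\Pr(\mathcal G)/128\le\mathbb E_{\mathcal G}\Delta(X_0,X_t)^2\le tD.$$
Hence $qt\gtrsim d\Lambda\gtrsim\min\{\rho,\kappa d\}$. ∎

### 4.3 Properties of Soft Walls

Without reversibility, short steps can add up coherently, so a one-step estimate is not enough. We change the example and bound the information gathered over the whole run.

Let $n=d$ and $r\ge1$. In (4.1), take
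$$\Lambda=r^2,\qquad y_0=(1,\dots,1),\qquad\mathcal W=\Big\{w\in[0,r]^m:\ \sum_iw_i\le4m\Big\}.$$
Since $\|w\|^2\le4mr$ on $\mathcal W$, condition (4.2) holds if
$$1+9r^2\le\kappa,\qquad18dr\le\rho.\tag{4.6}$$

Each row of $A$ defines a wall of thickness $1/r$, with profile $\omega(u)=\max_{0\le w\le r}\{wu-w^2/(2r^2)\}$. This function is non-decreasing, vanishes for $u\le0$, and equals $ru-1/2$ for $u\ge1/r$. Lagrange duality gives
$$H(y)=\min_{\tau\ge0}\Big\{4m\tau+\sum_{i=1}^m\omega(y_i-1-\tau)\Big\}.\tag{4.7}$$

For an optimal $\tau$, the maximiser in (4.1) is $w_i=\min\{r,r^2(y_i-1-\tau)_+\}$. We call its support $J(y)=\{i:y_i>1+\tau\}$ the set of *active walls*. At most $4m/r$ coordinates of $w$ equal $r$, so
$$|J(y)|\le\frac{4m}r+\max_{\theta\ge1}\#\{i:\theta\le y_i\le\theta+1/r\}.\tag{4.8}$$

We first describe the walls as seen from a stationary point. Put $\zeta=\sqrt d\,AX^\circ\in\mathbb R^m$ and $M=-\sum_i\zeta_i$.

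**Lemma 4.4.** *Condition on $X$, and suppose that $a=\|X\|/\sqrt d$ lies in $[1/2,2]$. There are probability measures $P_j$ on $\mathbb R$, with densities at most $2\phi$, such that*
$$\mathrm{Law}(\zeta\mid X)\le\sum_{j\ge1}e^{1-j/2}P_j^{\otimes m}.\tag{4.9}$$
*Moreover, there is a universal $c_1>0$ such that, unconditionally, $\Pr(M<c_1m)=o(1)$.*

**Proof.** The conditional density of $\zeta$ is proportional to $e^{-H(a\zeta)}\prod_i\phi(\zeta_i)$. Define
$$Z(\tau)=\int\phi(u)\,e^{-\omega(au-1-\tau)}\,\mathrm du .$$
The weight equals $1$ for $u\le0$, so $Z(\tau)\ge1/2$. Shifting a standard normal by $\tau/a$ changes it by at most $\tau$ in total variation. Hence
$$Z(\tau)\le Z(0)+\tau\le Z(0)e^{2\tau}.$$

Put $\tau_j=j/(4m)$, and let $P_j$ have density $\phi(u)e^{-\omega(au-1-\tau_j)}/Z(\tau_j)$. If the minimum in (4.7) is attained in $[\tau_{j-1},\tau_j)$, then
$$H(y)\ge j-1+\sum_i\omega(y_i-1-\tau_j).$$
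Taking $\tau=0$ in (4.7) shows that the normalising constant of the law of $\zeta$ is at least $Z(0)^m$. Since $(Z(\tau_j)/Z(0))^m\le e^{j/2}$, inequality (4.9) follows.

For $j\le4m$ we have $\tau_j\le1$. The weight is then at most $1$ everywhere, equals $1$ for $u\le0$, and is at most $e^{-1/2}$ for $u\ge6$. So the mean of $P_j$ is at most $-2c_1$, where $2c_1=(1-e^{-1/2})\phi(6)$. Its variance is at most $2$, and Chebyshev's inequality gives $P_j^{\otimes m}(M<c_1m)\le2/(c_1^2m)$.

The coefficients in (4.9) sum to less than $5$, and those with $j>4m$ sum to $o(1)$. Finally, $a\in[1/2,2]$ with probability $1-Ce^{-cd}$ by Lemma 4.1(a). ∎

The next lemma shows that a short search from a stationary point cannot activate many walls, wherever it places its queries. Set
$$s=\lceil4d/r+21q\log d\rceil.\tag{4.10}$$

**Lemma 4.5.** *Suppose that $s<m$, and consider a procedure with $q$ evaluations. With probability at least $1-d^{-3}$, every query $x$ satisfies $|J(Ax)|\le s$.*

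**Proof.** Let $z_1,\dots,z_m\in\mathbb R^{q+1}$ be the rows of $\sqrt d\,(Ae_0,\dots,Ae_q)$. For each query $x$, there is a $v\in\mathbb R^{q+1}$ with $(Ax)_i=\langle z_i,v\rangle$ for all $i$.

Condition on $X$ as in Lemma 4.4. By that lemma and Lemma 4.1(c), the law of the rows is dominated by a mixture of total weight less than $5$. Under each component, the rows are independent, with density at most twice the standard Gaussian density. We work under one such component.

A centred normal density of any variance is at most $\sup_u u\phi(u)<1/4$ on $[1,\infty)$. Hence, for fixed $v$ and $\theta\ge1$,
$$\Pr\big(\theta\le\langle z_i,v\rangle\le\theta+1/r\big)\le\frac1{2r}.\tag{4.11}$$

We make this uniform in $(v,\theta)$ by a sample compression argument. Suppose that the rows indexed by $I$ lie in one such slab. Then the polyhedron
$$\{(v,\theta)\in\mathbb R^{q+2}:\ \theta\ge1,\ \ \theta\le\langle z_i,v\rangle\le\theta+1/r\ \text{ for all }i\in I\}$$
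is non-empty. By (A5), it contains the minimum-norm solution of a system obtained by turning at most $q+2$ of its inequalities into equalities.

Over all $I$, there are at most $(2m+2)^{q+2}$ such systems, and each involves at most $q+2$ rows. Fix a system and condition on its rows. If it is solvable and its minimum-norm solution has $\theta\ge1$, then by (4.11) the number of other rows in the resulting slab is dominated by $\mathrm{Bin}(m,1/(2r))$.

Put $u=3m/r+20q\log d$. By (A6) and a union bound, the probability that some slab contains more than $u+q+2$ rows is at most
$$(2m+2)^{q+2}\,2^{-u}\le d^{-4}.$$
Otherwise (4.8) gives $|J(Ax)|\le7m/r+21q\log d\le s$ for every query. The total failure probability is at most $5d^{-4}+Ce^{-cd}\le d^{-3}$. ∎

### 4.4 Bounding the Information in the Largest Values

Zhang, Zhang, Qi and Lin [ZZQL26] bounded the posterior mean of a sum of hidden vectors after adaptive observations of their largest projection. We follow their strategy, including the observation that the posterior remains a product. We need a version for the $s$ largest projections with offsets. We prove it by counting the times at which a vector is reported, in place of their one-step estimate.

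**Lemma 4.6.** *Let $a_1,\dots,a_m$ be independent standard Gaussian vectors in a Euclidean space, and let $1\le s<m$. An algorithm makes $N\ge1$ adaptive queries. Each query specifies a vector $x$ and offsets $o_1,\dots,o_m$. The answer lists the indices and values of the $s$ largest numbers $\langle a_i,x\rangle+o_i$, with ties broken by index. If $\mathcal F$ is the transcript, including the seed, then*
$$\mathbb E\,\Big\|\,\mathbb E\Big[\sum_ia_i\,\Big|\,\mathcal F\Big]\Big\|^2\le6m+4sN\log(2N).$$

**Proof.** Fix the seed. We first show by induction that the $a_i$ are independent given the transcript. Given the earlier answers, the next query is fixed. For a fixed index set $I$ of size $s$, conditioning on the values with indices in $I$ preserves independence. Given these values, the event that $I$ is reported is an intersection, over $j\notin I$, of events depending on $a_j$ alone. Conditioning on it also preserves independence.

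Put $\mu_i=\mathbb E[a_i\mid\mathcal F]$. For $i\ne j$, it follows that $\mathbb E\langle\mu_i,\mu_j\rangle=\mathbb E\langle a_i,a_j\rangle=0$. It remains to bound $\sum_i\mathbb E\|\mu_i\|^2$.

Fix $i$, and regard $\mu_i^\circ$ as a measurable function on all sequences of answers. Since $\|\mu_i\|=\mathbb E[\langle\mu_i^\circ,a_i\rangle\mid\mathcal F]$, we have
$$\mathbb E\|\mu_i\|^2\le\mathbb EQ,\qquad Q:=\langle\mu_i^\circ,a_i\rangle^2 .$$

For each fixed $S\subset\{1,\dots,N\}$, define a fictitious run. At times in $S$, answer truthfully. At all other times, answer as if index $i$ had been deleted. Let $Q_S$ be defined like $Q$, with $\mu_i^\circ$ evaluated on the fictitious transcript.

Given the other vectors, this run makes $|S|$ adaptive linear measurements of $a_i$, and $Q_S$ involves one more. By the Gram–Schmidt argument of Lemma 4.1(c), $Q_S$ is stochastically dominated by $\chi^2_{|S|+1}$. Thus $\mathbb Ee^{Q_S/4}\le2^{(|S|+1)/2}$.

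Let $S_i$ be the set of times at which $i$ is reported in the true run. On the event $S_i=S$, the two runs coincide and $Q=Q_S$. Therefore
$$\mathbb E\Big[e^{Q/4}\,2^{-(|S_i|+1)/2}N^{-|S_i|}\Big]\le\sum_SN^{-|S|}=(1+1/N)^N\le e .$$
Jensen's inequality gives $\mathbb EQ\le6+4\log(2N)\,\mathbb E|S_i|$. Sum over $i$ and use $\sum_i|S_i|=sN$. ∎

### 4.5 Proof of Theorem 3.1

If $\rho<18d$, the claim follows from Proposition 3.3. Otherwise take
$$r=\min\big\{\rho/(18d),\ \sqrt{\kappa-1}/3\big\}\ge1,$$
which satisfies (4.6). Put $N=qt$. By (4.10), it suffices to prove
$$N\gtrsim\frac{d^2}{s\log d}.\tag{4.12}$$
Proposition 3.3 gives $N\gtrsim d$, which settles the case $s\ge m$. We may therefore assume $s<m$ and $1\le N\le d^2$.

*Step 1: few walls are ever active.* Run the sampler from $X_0=X$ and put $Y=X_t$. By exactness, for every $k$, the triples $(A,X_k,V_k)$ and $(A,X_0,V_0)$ have the same law on $\mathcal G$. Lemma 4.5 therefore applies to each transition separately, with only the $q$ evaluations of that transition. A union bound gives
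$$\Pr\big(\mathcal G\cap\{\text{some query }x\text{ of the run has }|J(Ax)|>s\}\big)\le td^{-3}\le1/d.\tag{4.13}$$

*Step 2: a simpler oracle.* Let $H^{(s)}(y)$ be the maximum in (4.1) over those $w$ supported on the $s$ largest coordinates of $y$, with ties broken by index. The set $J(y)$ consists of all coordinates above a threshold. Hence $H^{(s)}(y)=H(y)$ whenever $|J(y)|\le s$.

Run the sampler again, with the same start and seed, but answer each query with $g(x)+H^{(s)}(Ax)$. Call its output $Y'$. By (4.13) and Lemma 4.1(b),
$$\Pr(\mathcal G^{\mathrm c}\cup\{Y\ne Y'\})=o(1).\tag{4.14}$$

Let $a_i$ be the projection onto $X^\perp$ of the $i$-th row of $\sqrt d\,A$. Given $(X,AX)$, these are independent standard Gaussian vectors in $X^\perp$, and
$$\sqrt d\,(Ax)_i=\langle a_i,x\rangle+\zeta_i\langle X^\circ,x\rangle .$$
Conditionally on $(X,AX)$, the second run is thus an algorithm of the kind in Lemma 4.6. With $b_\perp=-\sum_ia_i$, we obtain
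$$\mathbb E\langle b_\perp,(Y')^\circ\rangle\le\sqrt{6m+4sN\log(2N)}.$$
Since $\mathbb E\|b_\perp\|^2\le d^2$, Cauchy–Schwarz and (4.14) give
$$\mathbb E_{\mathcal G}\langle b_\perp,Y^\circ\rangle\le\sqrt{6m+4sN\log(2N)}+o(d).\tag{4.15}$$

*Step 3: mixing requires alignment with $b_\perp$.* Let $b=-\sqrt d\,A^\top(1,\dots,1)^\top$, so that $b=MX^\circ+b_\perp$. The vector $b$ depends on $A$ alone. Exactness therefore gives $\mathbb E_{\mathcal G}\langle b,Y^\circ\rangle=\mathbb E_{\mathcal G}\langle b,X^\circ\rangle$, that is,
$$\mathbb E_{\mathcal G}\langle b_\perp,Y^\circ\rangle=\mathbb E_{\mathcal G}\big[M\,(1-\langle X^\circ,Y^\circ\rangle)\big].$$

On $\mathcal G$, we have $|M|\le3d$ and $\Delta(X,Y)^2/2\le1-\langle X^\circ,Y^\circ\rangle\le2$. Lemmas 4.4 and 4.2 then give
$$\mathbb E_{\mathcal G}\langle b_\perp,Y^\circ\rangle\ge\frac{c_1m}2\,\mathbb E_{\mathcal G}\Delta(X,Y)^2-o(d)\ge\frac{c_1m}{256}-o(d).\tag{4.16}$$

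For $d\ge C_0$, comparing (4.15) with (4.16) yields $sN\log(2N)\gtrsim d^2$. Since $N\le d^2$, this proves (4.12). ∎

### 4.6 Proof of Proposition 3.4

We bound the $s$-conductance, as in [DCWY19, KS26], but apply isoperimetry to the random centre. Translate so that $x^\star=0$. Put $s_0=e^{-\ell}$ and $\varepsilon=s_0/100$.

Let $X\sim\Pi$ and $U\sim\mathcal N(X,\gamma^{-1}\mathbb I)$. The law $\Gamma$ of $U$ is $\frac12$-strongly log-concave by (A1). Given $U=u$, the law of $X$ is $\Pi_u^f$, defined like $\Pi^g_u$ with $f$ in place of $g$. Put $w_u=\mathrm d\Pi^g_u/\mathrm d\Pi^f_u$, which is proportional to $e^h$. The stationary flow from a set $E$ to its complement is
$$\frac12\int F_u\,\Gamma(\mathrm du),\qquad F_u=\int_E\int_{E^{\mathrm c}}\min\{w_u(x),w_u(z)\}\,\Pi^f_u(\mathrm dz)\,\Pi^f_u(\mathrm dx).$$
The symmetry of the integrand in $x$ and $z$ also proves reversibility.

*Step 1: typical centres.* Let $\mathcal U=\mathbb B(0,2.8\sqrt d)$. Applying (A1) to the events $\|X\|>2.7\sqrt d$ and $\|U-X\|>0.1\sqrt d$ gives $\Gamma(\mathcal U^{\mathrm c})\le2e^{-1.4d}\le\varepsilon$.

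Fix $u\in\mathcal U$. The proximal map of $f$ is non-expansive and fixes $0$, so the mode of $\Pi^f_u$ lies in $\mathcal U$. At that point, the potential of $\Pi^g_u$ has gradient of norm at most $\eta$. The two modes are thus within $\eta/\gamma\le1/100$ of each other. By (A1), both measures give $\mathcal K^{\mathrm c}$ mass at most $e^{-40d}$.

The measure $\Pi^f_u(\,\cdot\mid\mathcal K)$ is $\gamma$-strongly log-concave, and $h$ is $\eta$-Lipschitz on $\mathcal K$. Let $\bar h$ be the mean of $h$ under this measure. By (A1), on $\mathcal K$,
$$w_u=\frac{\Pi^g_u(\mathcal K)}{\Pi^f_u(\mathcal K)}\cdot\frac{e^{h-\bar h}}{\int e^{h-\bar h}\,\mathrm d\Pi^f_u(\,\cdot\mid\mathcal K)}\ge\tfrac12e^{-1/2}e^{h-\bar h}.$$
Hence $w_u\ge1/10$ on $\mathcal K\cap\{h\ge\bar h-1\}$. The complement of this set has $\Pi^f_u$-mass at most $e^{-40d}+e^{-\gamma/(2\eta^2)}\le\varepsilon$. With $p(u)=\Pi^f_u(E)$, we conclude that
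$$F_u\ge\tfrac1{10}\big(p(u)(1-p(u))-\varepsilon\big)\qquad\text{for }u\in\mathcal U.\tag{4.17}$$

*Step 2: conductance.* Let $a=\Pi(E)=\int p\,\mathrm d\Gamma$ lie in $(s_0,1/2]$. Partition $\mathcal U$ into the sets
$$U_1=\{p>3/4\},\qquad U_2=\{p<2/3\},\qquad U_3=\{2/3\le p\le3/4\}.$$
Markov's inequality gives $\Gamma(U_2)\ge1/4-\varepsilon\ge1/5$.

Suppose first that $\Gamma(U_1)\le a/2$. Integrating (4.17) over $\mathcal U\setminus U_1$ gives
$$\int F_u\,\Gamma(\mathrm du)\ge\tfrac1{10}\big(\tfrac14(a/2-\varepsilon)-\varepsilon\big)\ge a/100 .$$

Suppose instead that $\Gamma(U_1)>a/2$. We have $\nabla p(u)=\gamma\operatorname{Cov}_{\Pi^f_u}(1_E(X),X)$, which has norm at most $\sqrt\gamma/2$ by (A1). So $U_1$ and $U_2$ are at distance at least $1/(6\sqrt\gamma)$. Applying (A2) to $\Gamma(\,\cdot\mid\mathcal U)$ gives $\Gamma(U_3)\gtrsim a/\sqrt\gamma$. On $U_3$, inequality (4.17) gives $F_u\ge1/100$.

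In both cases the flow is $\gtrsim a/\sqrt\gamma$. By (A3), the distance to $\Pi$ after $t$ steps is at most $\delta/2+\beta e^{-ct/\gamma}$. This is at most $\delta$ for $t\ge C\gamma\ell$. ∎

## References

- [ALPW24] C. Andrieu, A. Lee, S. Power, A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains. *Ann. Appl. Probab.*, 2024.
- [Bal92] K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.*, 1992.
- [Bou26] N. Bou-Rabee. Provable non-acceleration of standard Strang splittings of kinetic Langevin dynamics. arXiv:2608.25279.
- [CF05] J. A. Christen, C. Fox. Markov chain Monte Carlo using an approximation. *J. Comput. Graph. Statist.*, 2005.
- [Che+23] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599.
- [CLP99] F. Chen, L. Lovász, I. Pak. Lifting Markov chains to speed up mixing. *STOC*, 1999.
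- [Cot+13] S. Cotter, G. Roberts, A. Stuart, D. White. MCMC methods for functions. *Statist. Sci.*, 2013.
- [CV14] B. Cousins, S. Vempala. A cubic algorithm for computing Gaussian volume. *SODA*, 2014.
- [DCWY19] R. Dwivedi, Y. Chen, M. Wainwright, B. Yu. Log-concave sampling: Metropolis–Hastings algorithms are fast. *JMLR*, 2019.
- [DHN00] P. Diaconis, S. Holmes, R. Neal. Analysis of a nonreversible Markov chain sampler. *Ann. Appl. Probab.*, 2000.
- [DM19] A. Durmus, É. Moulines. High-dimensional Bayesian inference via the unadjusted Langevin algorithm. *Bernoulli*, 2019.
- [DS01] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 2001.
- [GLL22] S. Gopi, Y. T. Lee, D. Liu. Private convex optimization via exponential mechanism. *COLT*, 2022.
- [KS26] R. Kutri, R. Scheichl. Fast-mixing Markov chains without gradients. arXiv:2606.27564.
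- [Led01] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
- [Liu01] J. S. Liu. *Monte Carlo Strategies in Scientific Computing*. Springer, 2001.
- [LS93] L. Lovász, M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Struct. Algorithms*, 1993.
- [LST21] Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.
- [Lyk+23] M. Lykkegaard, T. Dodwell, C. Fox, G. Mingas, R. Scheichl. Multilevel delayed acceptance MCMC. *SIAM/ASA J. Uncertain. Quantif.*, 2023.
- [Nes05] Yu. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.
- [PZ25] F. Pozza, G. Zanella. On the fundamental limitations of multi-proposal Markov chain Monte Carlo algorithms. *Biometrika*, 2025.
- [PZ26] F. Pozza, G. Zanella. Zeroth-order parallel sampling. arXiv:2601.19722.
- [Sch86] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
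- [SW14] A. Saumard, J. Wellner. Log-concavity and strong log-concavity: a review. *Stat. Surv.*, 2014.
- [TP18] M. Titsias, O. Papaspiliopoulos. Auxiliary gradient-based sampling algorithms. *J. R. Stat. Soc. B*, 2018.
- [Vem26] S. Vempala. A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model. arXiv:2609.30215.
- [Ven26] R. Vence-Nogueira. The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381.
- [ZZQL26] H. Zhang, C. Zhang, Z. Qi, Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558.

## A Technical Auxiliary Results

A probability measure is *$\alpha$-strongly log-concave* if it has density $e^{-V}$ on a convex set, with $V$ $\alpha$-strongly convex.

**(A1) Concentration** [Led01, DM19, SW14]. Let $X\in\mathbb R^n$ be $\alpha$-strongly log-concave. Then $\operatorname{Cov}X\preceq\alpha^{-1}\mathbb I$. Every function $h$ that is $G$-Lipschitz on the support satisfies
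$$\log\mathbb Ee^{\theta(h(X)-\mathbb Eh(X))}\le\frac{\theta^2G^2}{2\alpha}\qquad(\theta\in\mathbb R).$$
If $X$ has full support and mode $x_0$, then
$$\Pr\big(\|X-x_0\|\ge(\sqrt n+u)/\sqrt\alpha\big)\le e^{-u^2/2}\qquad(u\ge0).$$
Adding an independent $\mathcal N(0,\gamma^{-1}\mathbb I)$ vector gives an $(\alpha^{-1}+\gamma^{-1})^{-1}$-strongly log-concave law.

**(A2) Isoperimetry** [CV14]. If $P$ is $\alpha$-strongly log-concave and the measurable sets $S_1,S_2,S_3$ partition its support, then
$$P(S_3)\ge c\sqrt\alpha\,\operatorname{dist}(S_1,S_2)\,P(S_1)P(S_2).$$

**(A3) Conductance** [LS93]. Consider a lazy $\Pi$-reversible chain and $s_0\in(0,1/2)$. Suppose that the stationary flow out of every set $E$ with $s_0<\Pi(E)\le1/2$ is at least $\Phi\,(\Pi(E)-s_0)$. From a $\beta$-warm start, the total variation distance to $\Pi$ after $t$ steps is at most $\beta s_0+\beta(1-\Phi^2/2)^t$.

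**(A4) Gaussian matrices** [DS01]. Let $G$ be an $m\times k$ standard Gaussian matrix with $k\le m$, and let $u\ge0$. Each of the events
$$\sigma_{\max}(G)>\sqrt m+\sqrt k+u,\qquad\sigma_{\min}(G)<\sqrt m-\sqrt k-u$$
has probability at most $e^{-u^2/2}$. Each diagonal entry of $(G^\top G)^{-1}$ is the inverse squared distance of a column from the span of the others, and so has law $1/\chi^2_{m-k+1}$.

**(A5) Minimal faces** [Sch86, Theorem 8.4]. A non-empty polyhedron in $\mathbb R^k$ contains a non-empty affine subspace defined by turning at most $k$ of its inequalities into equalities.

**(A6) Binomial tails.** If $u\ge6mp$, then Chernoff's bound gives $\Pr(\mathrm{Bin}(m,p)\ge u)\le(emp/u)^u\le2^{-u}$.
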